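# Online Inference in High-Dimensional Structured Bandits: How Many Past Queries Must Be Remembered?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online inference in a high-dimensional bandit uses one episode of $n$ rounds to answer a stream of queries $\xi^\top\beta$ about an $s$-sparse parameter $\beta\in\mathbb R^d$. Existing methods treat each query separately and, for an unknown design covariance, need $s\log d\ll\sqrt n$. We show that remembering earlier queries relaxes this condition, although they are independent of the data and carry no responses. For i.i.d. queries of effective rank $r=o(s)$ and large $d$, root-$n$ accuracy with a memory of $m$ queries is attainable if and only if $s\log d\lesssim\sqrt{n\min(m,r)}$. A semidefinite program gives valid intervals when $s\log d\ll\sqrt n\,\min(m,r)^{1/4}$. Under the bipartite planted clique conjecture, its dependence on $r$ cannot be improved in polynomial time.

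## 1 Introduction

In a structured bandit all actions share one parameter, and a greedy learner can often estimate it without exploring. Li, Chen, Cai and Jordan (2020) study such a learner in high dimensions, the Phased LASSO Bandit, and equip it with an online inference algorithm. Whenever a direction $\xi$ arrives, their Algorithm 2 solves a new debiasing program on the last episode's data and reports an interval for $\xi^\top\beta$. It then discards $\xi$.

Their Theorem 5.1 is stated for $s\log d=o(n)$. Its proof, however, controls the remainder only at order $s\log d/n$, up to a logarithm. This is negligible against $n^{-1/2}$ only if $s\log d=o(\sqrt n)$. For a single fixed direction and an unknown design covariance, Cai and Guo (2017) show that such a restriction is unavoidable. But an online algorithm is asked many questions. Can the earlier questions help it answer the current one?

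We show that they can, and determine how many are needed. Suppose that the queries are drawn independently from an unknown law of effective rank $r$.

First, we debias the last $m$ queries jointly and report the interval for the newest. It has root-$n$ length and asymptotically exact coverage when $s\log d\ll\sqrt{n(m\wedge r)}$. It needs no exploration, no sparsity of the precision matrix, and no knowledge of $s$ or $r$.

Second, we prove a matching lower bound that holds for every policy. When $r=o(s)$, any root-$n$ procedure must remember order $(s\log d)^2/n$ queries, whatever its computing power.

Third, we give a polynomial-time version and a matching conditional lower bound in $r$.

For $s=n^\gamma$ with $1/2<\gamma<1$, $r=n^\rho$ and $d=n^3$, root-$n$ accuracy is possible above the following thresholds and impossible below them.

| Procedures | Threshold for $\rho$ |
|---|---|
| Current query only, unlimited computation | $\gamma$ |
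| With memory, polynomial time (lower bound conditional) | $\min(\gamma,\,4\gamma-2)$ |
| With memory, unlimited computation | $2\gamma-1$ |

Above the first threshold the uncorrected Lasso is already accurate enough. Thus, for $\gamma>1/2$, debiasing enlarges the root-$n$ region only if it uses memory. For $\gamma<2/3$, our polynomial-time algorithm succeeds in a region where every memoryless procedure fails. This separation is unconditional.

### 1.1 Related works

Debiasing originates with Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Cai, Cai and Guo (2021) handle an arbitrary direction. Deshpande et al. (2023) and Duan et al. (2024) treat adaptively collected data. For an unknown and unstructured covariance, these root-$n$ guarantees need sparsity below $\sqrt n$.

Larger sparsity is allowed when the covariance is known or its inverse is sparse (Javanmard and Montanari, 2018; Bellec and Zhang, 2023; Celentano et al., 2023). The closest upper bound is that of Javanmard and Montanari (2013). They obtain validity for most coordinates when $s\log^2d=o(n)$, assuming an estimate of the precision matrix that is accurate in the $\ell_\infty$ operator norm. We borrow their idea of controlling the bias of many targets together, but need no such estimate. Xie and Huang (2026) study a single general direction, and give low-degree and sparse-CCA evidence of computational barriers. To our knowledge, the value of past queries has not been studied.

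Several proof devices are borrowed. Proving feasibility with oracle weights follows Javanmard and Montanari (2014). The constraint that keeps the variance from vanishing adapts one of Cai, Cai and Guo (2021). Passing from a list to its last member by exchangeability is the leave-one-out argument of Haussler et al. (1994). The hidden sparse confounder comes from Ren et al. (2015) and Cai and Guo (2017). The reduction uses Gaussianization and rotation ideas of Ma and Wu (2015), Brennan et al. (2018) and Brennan and Bresler (2020).

## 2 Structured Bandits with a Stream of Queries

Fix an episode of the Phased LASSO Bandit, with rounds $j=1,\dots,n$ and responses
$$y_j=f(a_j,x_j^\top\beta)+\varepsilon_j. \tag{1}$$
The function $f$ is known, and $x_j\in\mathbb R^d$ is the feature of the action played. In dynamic pricing $x_j$ is the context. In a $K$-armed contextual bandit it is the feature of the chosen arm.

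The actions are greedy for an estimate $\tilde\beta$ computed before the episode. We condition on the earlier history, so that $\tilde\beta$ is fixed and the triples $(a_j,x_j,\varepsilon_j)$ are i.i.d.

After the episode, queries $\xi_1,\xi_2,\dots$ arrive. They are i.i.d. unit vectors with an unknown law $\nu$, independent of the data collected so far. Examples are the normalized context of a new customer from a segment of interest, or the normalized difference between the features of two given arms in a new round.

**Definition 2.1** (Effective rank and memory). *The effective rank of $\nu$ is $r(\nu)=1/\|\mathbb E\,\xi\xi^\top\|_{\rm op}$. A procedure has memory $m$ if its answer depends only on the bandit data, the $m$ most recent queries including the current one, and its own randomness.*

Algorithm 2 of Li et al. (2020) has memory one. We label the remembered queries $\xi_1,\dots,\xi_m$, with $\xi_m$ the current one.

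**Remark 1.** If $r(\nu)\ge r$ and $\|\tilde\beta-\beta\|_2^2\lesssim s\log d/n$, then
$$\mathbb E\{\xi^\top(\tilde\beta-\beta)\}^2\lesssim \frac{s\log d}{nr}.$$
So the plug-in estimate is root-$n$ accurate when $r\gtrsim s\log d$. Our interest is in smaller $r$.

## 3 An inference algorithm with memory

Dots denote derivatives of $f$ in its second argument. Let $G\in\mathbb R^{n\times d}$ have rows $g_j=\dot f(a_j,x_j^\top\tilde\beta)\,x_j$, and let $L\in\mathbb R^{m\times d}$ have rows $\xi_1,\dots,\xi_m$. Put
$$\widehat\Sigma=G^\top G/n,\qquad \lambda=\sqrt{\log d/n},\qquad F=\|LL^\top\|_{\rm F},$$
$$|q|_L=\|L^\top q\|_2+\lambda\|q\|_1,\qquad |v|_I=\|v\|_2+\lambda\|v\|_1 .$$
For weights $W=(w_1,\dots,w_m)\in\mathbb R^{n\times m}$, write $R=L-W^\top G/n$. Let $A$ be a tuning constant.

**Algorithm 1: Joint debiasing of the last $m$ queries**

1. Minimize $\|W\|_{\rm F}$ subject to
$$\|w_i\|_2\le A\sqrt n,\qquad \|w_i\|_\infty\le A\sqrt{\log d},\qquad w_i^\top G\xi_i\ge n/2\qquad(i\le m) \tag{2}$$
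and to one of the following two sets of constraints.

   *Version I.* For all $q\in\mathbb R^m$ and $v\in\mathbb R^d$,
$$\|Wq\|_2\le A\sqrt n\,|q|_L,\qquad |q^\top Rv|\le A\lambda\big(\|q\|_1|v|_I+|q|_L\|v\|_1\big). \tag{3}$$

   *Version II.* For some symmetric $B$ with $\max_{l,l'}|B_{ll'}|\le A\lambda^2F$,
$$\|W\|_{\rm op}^2\le An(F+\lambda^2m),\qquad R^\top R\preceq A\lambda^2m(I+\widehat\Sigma)+B. \tag{4}$$

   If the program is infeasible, set $W=0$.

2. With residuals $\hat\varepsilon_j=y_j-f(a_j,x_j^\top\tilde\beta)$, report
$$\hat\mu=\xi_m^\top\tilde\beta+\frac{w_m^\top\hat\varepsilon}{n},\qquad {\rm CI}=\hat\mu\pm\frac{z_{1-\alpha/2}}{n}\Big(\sum_{j}w_{mj}^2\hat\varepsilon_j^2\Big)^{1/2}.$$

Separate programs make each row of $R$ small, but all the rows may point along the same sparse direction. Constraints (3) and (4) prevent this.

Both versions are convex. By a Schur complement, Version II is a semidefinite program of polynomial size. We make no claim of efficiency for Version I.

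## 4 Coverage analysis

Let $\Sigma=\mathbb E\,g_jg_j^\top$ and $h=\beta-\tilde\beta$. Constants $c,C$ depend only on $A$, $\alpha$ and the constant $C_0$ below.

**Condition 4.1** (Design). *We have $\|x_j^\top v\|_{\psi_2}\le C_0\|v\|_2$ for all $v$. Also $|\dot f|,|\ddot f|\le C_0$ and $\Sigma\succeq C_0^{-1}I$.*

**Condition 4.2** (Noise). *Given $(a_j,x_j)$, the noise has mean zero, variance at least $C_0^{-1}$ and fourth moment at most $C_0$.*

**Condition 4.3** (Initial estimate). *$\|h\|_2\le C_0\sqrt s\,\lambda$ and $\|h\|_1\le C_0s\lambda$.*

The lower bound on $\Sigma$ is a population form of the uniform informativeness of Li et al. (2020).

Conditions 4.1 and 4.2 hold for linear-demand pricing with well-conditioned Gaussian contexts and Gaussian noise. They also hold for linear bandits with a fixed number of independent arms of this kind. In both cases the Dantzig selector from the previous episode satisfies Condition 4.3 with probability tending to one (Bickel et al., 2009; Rudelson and Zhou, 2013).

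Let $\mathcal G$ be the $\sigma$-field generated by the queries and $(a_j,x_j)_{j\le n}$.

**Theorem 4.1** (Coverage). *Assume Conditions 4.1–4.3, $n\vee m\le d$, $s\log^2d=o(n)$ and $r(\nu)\ge r$. Let $A$ be large enough in terms of $C_0$. Set $\kappa=1/2$ for Version I and $\kappa=1/4$ for Version II. Then*
$$\hat\mu-\xi_m^\top\beta=w_m^\top\varepsilon/n+\Delta_m,$$
*where $\Delta_m$ is $\mathcal G$-measurable. For an event $\mathcal E\in\mathcal G$ with $\mathbb P(\mathcal E)\to1$,*
$$\mathbb E\big[|\Delta_m|\mathbb 1_{\mathcal E}\big]\le \frac{Cs\log d}{n(m\wedge r)^{\kappa}}+\frac{C\sqrt s\log d}{n},\qquad \mathbb E\big[\|w_m\|_2^2\mathbb 1_{\mathcal E}\big]\le n\,\mathbb E\,\xi^\top\Sigma^{-1}\xi. \tag{5}$$
*The interval has length $O_P(n^{-1/2})$, and*
$$\mathbb E\,\big|\mathbb P(\xi_m^\top\beta\in{\rm CI}\mid\mathcal G)-(1-\alpha)\big|\le\frac{Cs\log d}{\sqrt n\,(m\wedge r)^\kappa}+o(1). \tag{6}$$

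For homoskedastic noise, the second bound in (5) says that the average variance is no larger than that of debiasing with the true $\Sigma^{-1}$.

### 4.1 Minimax optimality

Consider $n$ rounds of the pricing model $y_t=x_t^\top\beta-a_t+\varepsilon_t$, with independent $x_t\sim N(0,\Sigma)$ and $\varepsilon_t\sim N(0,\sigma^2)$. For an integer $r\ge1$, let
$$\Omega(s,r)=\big\{(\beta,\Sigma,\sigma,\nu):\ \|\beta\|_0\le s,\ \tfrac12I\preceq\Sigma\preceq2I,\ \tfrac12\le\sigma^2\le2,\ r(\nu)\ge r\big\}.$$

**Theorem 4.2** (Lower bound on memory). *Suppose that $d\ge n^3$, $s\log^4d\le n$, and*
$$D:=\min\Big\{\frac sr,\ \frac{(s\log d)^2}{n(m\wedge r)}\Big\}\to\infty.$$
*Then, for every policy and every estimator $\hat\mu$ with memory $m$,*
$$\sup_{\Omega(s,r)}\mathbb P\big(|\hat\mu-\xi_m^\top\beta|>D^{1/10}/\sqrt n\big)\ge\tfrac12-o(1).$$

**Corollary 4.1** (Sharp threshold). *Suppose that $d\ge n^3$, $s\log^4d\le n$ and $r=o(s)$. An error of $O_P(n^{-1/2})$, uniformly over $\Omega(s,r)$, is attainable with memory $m$ if and only if*
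$$s\log d=O\big(\sqrt{n(m\wedge r)}\big).$$

For sufficiency, apply Version I with memory $m\wedge r$ to the last complete episode, which contains a constant fraction of the rounds. For necessity, apply Theorem 4.2 along a subsequence.

## 5 Computational limits

We allow real arithmetic and Gaussian sampling at unit cost, and assume the following conjecture for algorithms of this kind.

**Conjecture 5.1** (Bipartite planted clique; Brennan and Bresler, 2020). *Let $p_1,p_2$ be polynomially related, and let $k_i=o(\sqrt{p_i})$. Consider a $p_1\times p_2$ matrix of independent fair bits, and the same matrix with a uniformly random $k_1\times k_2$ submatrix set to one. No randomized polynomial-time test distinguishes them with error probabilities tending to zero.*

**Theorem 5.1** (Polynomial-time lower bound). *Assume Conjecture 5.1. Let $d=n^3$, $s=\lfloor n^\gamma\rfloor$ and $r=\lfloor n^\rho\rfloor$, where $1/2<\gamma<1$ and $0<\rho<\min(\gamma,4\gamma-2)$. There is $\delta>0$ such that every polynomial-time policy and estimator, with any memory, satisfy*
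$$\limsup_{n\to\infty}\ \sup_{\Omega(s,r)}\mathbb P\big(|\hat\mu-\xi_m^\top\beta|>n^{-1/2+\delta}\big)\ge\tfrac12.$$

Remark 1 and Theorems 4.1, 4.2 and 5.1 give the table in Section 1.

## 6 Summary

Past queries are a statistical resource for online inference. They indicate the directions in which the design must be balanced. In the range $(s\log d)^2/n\lesssim r\ll s$, order $(s\log d)^2/n$ of them are necessary and sufficient for root-$n$ accuracy.

The coverage guarantee concerns a random query, which is unavoidable by Cai and Guo (2017). Our lower bounds assume $d\ge n^3$. We have not determined the memory needed when $s\lesssim r\lesssim s\log d$, or the least memory needed in polynomial time.

## 7 Proof

### 7.1 Feasibility

**Lemma 7.1.** *Under the assumptions of Theorem 4.1, fix the queries. For large $n$, with probability at least $1-C/d$, the matrix $W^*=G\Sigma^{-1}L^\top$ satisfies (2), (3) and (4), and $\max_i\|G\xi_i\|_2\le C\sqrt n$.*

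*Proof.* Constants in this proof depend only on $C_0$. We use Theorem 1.4 of Liaw et al. (2017). Suppose that $X$ has $n$ independent rows, each with identity second-moment matrix and sub-Gaussian norm at most $K$. Then, for a bounded set $\mathcal T$ of Gaussian width $w(\mathcal T)$, with probability at least $1-e^{-u^2}$,
$$\sup_{v\in\mathcal T}\big|\|Xv\|_2-\sqrt n\|v\|_2\big|\le CK^2\Big(w(\mathcal T)+u\sup_{v\in\mathcal T}\|v\|_2\Big).$$

Let $\mathcal D$ be the symmetric convex hull of the basis vectors $e_l$, the $\xi_i$ and the $\Sigma^{-1}\xi_i$. Let $\|\cdot\|_{\mathcal D}$ be the norm with unit ball $\mathcal D$. There are at most $3d$ generators, all of bounded length, so $w(\Sigma^{1/2}\mathcal D)\le C\sqrt{\log d}$. Apply the theorem to $G\Sigma^{-1/2}$ and use homogeneity. With probability at least $1-1/d$,
$$\big|n^{-1/2}\|Gv\|_2-\|\Sigma^{1/2}v\|_2\big|\le C\lambda\|v\|_{\mathcal D}\qquad\text{for all }v.$$
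Writing $N(v)=\|v\|_2+\lambda\|v\|_{\mathcal D}$, we obtain
$$\|Gv\|_2\le C\sqrt n\,N(v),\qquad |v^\top(\widehat\Sigma-\Sigma)v|\le C\lambda\|v\|_{\mathcal D}N(v). \tag{7}$$
Polarization at $u/N(u)\pm v/N(v)$ gives
$$|u^\top(\widehat\Sigma-\Sigma)v|\le C\lambda\{\|u\|_{\mathcal D}N(v)+N(u)\|v\|_{\mathcal D}\}. \tag{8}$$

Take $u=\Sigma^{-1}L^\top q$, and let $R^*$ correspond to $W^*$. Then
$$W^*q=Gu,\qquad q^\top R^*v=u^\top(\Sigma-\widehat\Sigma)v.$$
Also $\|u\|_{\mathcal D}\le\|q\|_1$, $N(u)\le C|q|_L$ and $\|v\|_{\mathcal D}\le\|v\|_1$. So (7) and (8) give (3) and the first constraint in (2). They give the first constraint in (4) because $\|L\|_{\rm op}^2\le F$.

Taking $q=e_i$ and $v=\xi_i$ gives $|1-w_i^{*\top}G\xi_i/n|\le C\lambda\le1/2$ and $\|G\xi_i\|_2\le C\sqrt n$. The at most $d^2$ entries of $W^*$ are sub-Gaussian, so all are at most $C\sqrt{\log d}$ in absolute value with probability $1-C/d$. This proves (2).

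It remains to bound $R^{*\top}R^*$. Put $Z_j=\Sigma^{-1}g_jg_j^\top-I$ and $Q=L^\top L$. Then $\|Q\|_{\rm F}=F$ and $R^*=-n^{-1}\sum_jLZ_j$. The entrywise bound on $W^*$ gives
$$Z_j^\top QZ_j\preceq2\|L\Sigma^{-1}g_j\|_2^2\,g_jg_j^\top+2Q\preceq Cm(\log d)\,g_jg_j^\top+2mI.$$
Hence
$$R^{*\top}R^*\preceq C\lambda^2m(I+\widehat\Sigma)+B,\qquad B=n^{-2}\sum_{j\ne j'}Z_j^\top QZ_{j'}.$$

The entry $B_{ll'}$ is the average, over all subsets $J\subset[n]$, of $4n^{-2}U^\top QV$, where
$$U=\sum_{j\in J}Z_je_l,\qquad V=\sum_{j\notin J}Z_je_{l'}.$$
These two vectors are independent. For fixed $z$, the variables $z^\top Z_je_l$ are centered, with sub-exponential norm at most $C\|z\|_2$. Bernstein's inequality therefore gives $\|z^\top U\|_{L^p}\le C\sqrt{np}\,\|z\|_2$ for $2\le p\le n$, and likewise for $V$. Conditioning on $V$ and then using Minkowski's inequality,
$$\|U^\top QV\|_{L^p}\le C\sqrt{np}\,\Big(\sum_k\|e_k^\top QV\|_{L^p}^2\Big)^{1/2}\le CnpF.$$
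Thus $\|B_{ll'}\|_{L^p}\le CpF/n$. Take $p=3\log d$. Markov's inequality and a union bound give $\max|B_{ll'}|\le C\lambda^2F$ with probability at least $1-1/d$. □

### 7.2 Proof of Theorem 4.1

Let $\mathcal E$ be the event on which the conclusions of Lemma 7.1 hold and
$$\frac1n\sum_j(x_j^\top h)^4\le C\|h\|_2^4,\qquad \max_j|x_j^\top h|\le C\sqrt{\log d}\,\|h\|_2. \tag{9}$$
Since $h$ is fixed, Chebyshev's inequality and a sub-Gaussian union bound show that $\mathbb P(\mathcal E)\to1$.

Write $\hat\varepsilon=\varepsilon+Gh+\eta$, where $\eta$ is the Taylor remainder. By (9), $\|\eta\|_2\le C\sqrt n\,s\lambda^2$ on $\mathcal E$. For the whole list of queries,
$$L\tilde\beta+W^\top\hat\varepsilon/n-L\beta=W^\top\varepsilon/n+\Delta,\qquad \Delta=-Rh+W^\top\eta/n.$$

The event $\mathcal E$ is invariant under permutations of the queries. The minimizer is unique, so permuting the queries permutes its columns. Therefore
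$$\mathbb E\big[|\Delta_m|\mathbb 1_{\mathcal E}\big]=m^{-1}\mathbb E\big[\|\Delta\|_1\mathbb 1_{\mathcal E}\big]. \tag{10}$$
In the same way,
$$\mathbb E[\|w_m\|_2^2\mathbb 1_{\mathcal E}]\le m^{-1}\mathbb E\|W^*\|_{\rm F}^2=n\,\mathbb E\,\xi^\top\Sigma^{-1}\xi.$$

*Bias of Version I.* Since $\sqrt s\lambda\le1$, we have $|h|_I\le C\sqrt s\lambda$. Taking $q={\rm sign}(\Delta)$ in (3) gives, on $\mathcal E$,
$$\|\Delta\|_1\le C\sqrt s\lambda^2m+Cs\lambda^2\|L^\top q\|_2 .$$
By symmetrization and the contraction inequality, with independent random signs $\zeta_i$,
$$\mathbb E\|L^\top q\|_2\le\mathbb E\sup_{\|v\|_2\le1}\sum_i|\xi_i^\top v|\le\frac m{\sqrt r}+2\,\mathbb E\Big\|\sum_i\zeta_i\xi_i\Big\|_2\le\frac m{\sqrt r}+2\sqrt m.$$
With (10), this proves (5) for $\kappa=1/2$.

*Bias of Version II.* By (9), $h^\top\widehat\Sigma h\le C\|h\|_2^2$. So (4) gives, on $\mathcal E$,
$$\|Rh\|_2^2+\|W^\top\eta/n\|_2^2\le C(ms\lambda^4+Fs^2\lambda^4).$$
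Hence $\|\Delta\|_1/m\le C\sqrt s\lambda^2+Cs\lambda^2\sqrt{F/m}$. The matrix $\mathbb E\,\xi\xi^\top$ has trace one, so
$$\mathbb EF^2=m+m(m-1)\|\mathbb E\,\xi\xi^\top\|_{\rm F}^2\le m+m^2/r.$$
Jensen's inequality and (10) prove (5) for $\kappa=1/4$.

*Coverage.* On $\mathcal E$ we have $n/2\le\|w_m\|_2\|G\xi_m\|_2$, so $\|w_m\|_2\asymp\sqrt n$. Thus $V={\rm Var}(w_m^\top\varepsilon\mid\mathcal G)\asymp n$. By the Berry–Esseen theorem, the conditional law of $w_m^\top\varepsilon/\sqrt V$ is within Kolmogorov distance $C\|w_m\|_\infty/\|w_m\|_2\le C\lambda$ of $N(0,1)$.

The sum $\sum_jw_{mj}^2\varepsilon_j^2$ has conditional mean $V$ and conditional variance at most $Cn\log d=o(V^2)$. By (9),
$$\max_j|\hat\varepsilon_j-\varepsilon_j|\le C\sqrt{s\log^2d/n}=o(1).$$
It follows that $\sum_jw_{mj}^2\hat\varepsilon_j^2/V\to1$ in conditional probability, uniformly on $\mathcal E$. This gives the length. It also shows that on $\mathcal E$ the conditional coverage is within $C\sqrt n|\Delta_m|+o(1)$ of $1-\alpha$. Now (6) follows from (5). □

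The proof of (6) uses the constraints only up to constant factors. An approximate solver therefore suffices, provided the queries are shuffled first so that (10) holds.

### 7.3 Proof of Theorem 4.2 (lower bound)

Under any policy, the bandit data can be simulated from the i.i.d. pairs $(x_t,y_t+a_t)$. We may therefore work with $n$ observations of $y=x^\top\beta+\varepsilon$. Notation introduced in this subsection and the next is local.

We use two standard facts. First, if $S,S'$ are independent uniform $k$-subsets of an $N$-set, Hoeffding's (1963) comparison with the binomial gives
$$\mathbb E\,e^{x|S\cap S'|}\le\exp\{k^2(e^x-1)/N\}. \tag{11}$$
Second, the divergence of a mixture of laws $N(\mu,I)$ from $N(\mu_0,I)$ satisfies
$$1+\chi^2=\mathbb E\exp\langle\mu-\mu_0,\mu'-\mu_0\rangle, \tag{12}$$
where $\mu'$ is an independent copy of $\mu$.

**A family of models.** Put
$$M=D^{1/10},\quad b=\frac{2M}{\sqrt n},\quad s'=\lfloor s/2\rfloor,\quad \theta_0=\sqrt{\frac{\log d}{24n}},\quad \theta_1=\frac b{s'\theta_0}.$$
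Then $\theta_1^2\asymp M^2/(s^2\log d)$. Split $x=(u,v)$ into blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $T$ be a uniform $s'$-subset of the second block, and let $\sigma_0^2=1-s'\theta_0^2$. Given $T$ and vectors $w,z$, generate
$$v\sim N(0,I),\qquad y\mid v\sim N(\theta_0\mathbf 1_T^\top v,\ \sigma_0^2),\qquad u\mid y,v\sim N\big(yw+(\mathbf 1_T^\top v)z,\ I\big). \tag{13}$$
Completing the square in $y$ shows that this is a Gaussian regression model with
$$\sigma^{-2}=\sigma_0^{-2}+\|w\|_2^2,\qquad \beta=\sigma^2\big(w,\ (\theta_0\sigma_0^{-2}-w^\top z)\mathbf 1_T\big).$$
Suppose that
$$\|w\|_0\le s/2,\qquad \|w\|_2\to0,\qquad s'\|z\|_2^2\to0. \tag{14}$$
Then $\beta$ is $s$-sparse, $\sigma\to1$ and $\|{\rm Cov}(x)-I\|_{\rm op}\to0$. So $(\beta,\Sigma,\sigma)$ is admissible for large $n$.

Let $\phi=\mathbf 1_T^\top v-s'\theta_0y$. Given $T$, it is independent of $y$, has variance $s'\sigma_0^2$, and satisfies ${\rm Cov}(v,\phi)=\sigma_0^2\mathbf 1_T$.

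**Lemma 7.2.** *Let $m'\le m\wedge r$ and $0\le\theta'\le\theta_1$. For $\zeta=\pm1$, set $\vartheta_\zeta=(\zeta\theta',\theta_1,\dots,\theta_1)\in\mathbb R^{m'}$. Let $P_\zeta$ be the law, averaged over $T$, of $n$ copies of $(y,v,\tilde u)$, where $\tilde u=\phi\,\vartheta_\zeta+N(0,I_{m'})$. Then ${\rm TV}(P_+,P_-)\to0$, uniformly in $m'$ and $\theta'$.*

*Proof.* The law of $(y,\tilde u)$ does not depend on $T$. Let $Q_\zeta$ keep this law and make $v$ an independent standard Gaussian.

After whitening $(y,\tilde u)$, its cross-covariance with $v$ is $\pi\mathbf 1_T^\top$ for a vector $\pi$ that does not depend on $T$. For large $n$,
$$\|\pi\|_2^2\le\theta_0^2+m'\theta_1^2\le\Big(\frac1{24}+\frac{CM^2}D\Big)\frac{\log d}n\le\frac{\log d}{12n}.$$

The likelihood ratios of $N(0,I+E)$ and $N(0,I+E')$ with respect to $N(0,I)$ have inner product $\det(I-EE')^{-1/2}$ when $\|E\|_{\rm op},\|E'\|_{\rm op}<1$. Here this equals $(1-\|\pi\|_2^2|T\cap T'|)^{-1}$. Since $s'\|\pi\|_2^2\to0$ and $s^2\le d^{2/3}$, (11) gives
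$$1+\chi^2(P_\zeta\|Q_\zeta)\le\mathbb E\exp\{2n\|\pi\|_2^2|T\cap T'|\}\le\exp(2s^2d^{-5/6})\to1.$$

Finally, $Q_+$ and $Q_-$ differ only in the covariance $I+s'\sigma_0^2\vartheta_\zeta\vartheta_\zeta^\top$ of $\tilde u$. Hence
$${\rm KL}(Q_+\|Q_-)\le\tfrac n2s'^2\big(\|\vartheta_+\|_2^4-\langle\vartheta_+,\vartheta_-\rangle^2\big)\le2ns'^2m'\theta_1^4\le CM^4/D\to0.\qquad\square$$

In each of the two cases below, the current target equals $-\zeta b(1+o(1))$ for a fair sign $\zeta$. An estimate with error at most $M/\sqrt n=b/2$ determines $\zeta$. It therefore suffices to show that the laws of the observations given $\zeta=\pm1$ are at total variation distance $o(1)$.

**Case 1: $r\le m$.** Let $\nu$ be uniform on $e_1,\dots,e_r$. For independent signs $\zeta_i$, set $w_i=-b\zeta_i$ and $z_i=\theta_1\zeta_i$ for $i\le r$. All other entries are zero. Since $r\le s/D$, (14) holds. Moreover,
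$$u_i=\zeta_i\theta_1\phi+N(0,1),\qquad \beta_i=-\sigma^2b\zeta_i\qquad(i\le r).$$
Reveal all signs except that of the current query, and multiply the corresponding $u_i$ by them. Lemma 7.2 now applies.

**Case 2: $m<r$.** We need a query law of high effective rank, most of which is invisible to the procedure. Set
$$k=\lceil M^6n/s\rceil,\qquad \ell=\lceil M^3\sqrt k\rceil,\qquad H=\lfloor s/(M^3\ell)\rfloor.$$
Then $\ell^2/k\asymp M^6$ and $\ell/k\to0$. Also
$$\frac{mM^3\ell}s\le\frac{CM^9}{D}\sqrt{\frac{s\log^4d}n}\to0.$$
So $m/H\to0$ and $H\ell\sim s/M^3$.

In the first block, place the following disjoint sets uniformly at random:

- shared sets $J_g$ of size $\ell$, for $g\le H$;
- private sets $P_{g,i}$ of size $k$, for $g\le H$ and $i\le\ell$.

They occupy at most $3M^3n\le3n^{1.3}$ coordinates, because $D\le n$. Let $\nu$ be uniform on the $H\ell$ vectors
$$\xi_{g,i}=\mathbf 1_{J_g\cup P_{g,i}}/\sqrt{k+\ell}.$$
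For a unit vector $q$, the Cauchy–Schwarz inequality gives
$$\mathbb E(\xi^\top q)^2\le\frac2{H\ell k}\sum_{g,i}\big(\ell\|q_{J_g}\|_2^2+k\|q_{P_{g,i}}\|_2^2\big)\le\frac{2\ell^2}{H\ell k}\le\frac{CM^9}s=o(1/r).$$
Thus $r(\nu)\ge r$ for large $n$.

For independent signs $\zeta_g$, put
$$w=-\frac{b\sqrt k}{\ell}\sum_g\zeta_g\mathbf 1_{J_g},\qquad z=\frac{\theta_1}{\sqrt k}\sum_{g,i}\zeta_g\mathbf 1_{P_{g,i}}.$$
Then $\|w\|_0\le s/M^3$, $\|w\|_2^2\le CM^{-7}$ and $s'\|z\|_2^2\le C/M$, so (14) holds. The targets are
$$\xi_{g,i}^\top\beta=-\zeta_g\sigma^2b\sqrt{k/(k+\ell)}.$$

With probability at least $1-m/H$, no other remembered query has the same index $g$ as the current query. Condition on query indices with this property, and write $\zeta=\zeta_g$. Reveal all the other signs, and the shared and private sets of the earlier queries. The current query reveals its support $S$. The split of $S$ into a shared and a private set remains uniform. Independently, so does the placement of all the remaining sets.

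Condition also on $T$, $\zeta$ and the $n$ observations of $(y,v)$. Let $\mathbf y,\mathbf f\in\mathbb R^n$ collect the values of $y$ and $\mathbf 1_T^\top v$. With probability tending to one, $\|\mathbf y\|_2^2\le2n$ and $\|\mathbf f\|_2^2\le2ns'$. Given the placement, the columns of the $u$-data are independent Gaussian vectors with covariance $I_n$ and means $w_l\mathbf y+z_l\mathbf f$. Each mean has squared norm at most
$$\max\{2nb^2k/\ell^2,\ 2ns'\theta_1^2/k\}\le CM^{-4}. \tag{15}$$
We treat three kinds of columns in turn.

*(i) Columns outside the remembered queries.* At most $3n^{1.3}$ of these have nonzero mean. They are placed uniformly among at least $d/3$ positions. By (11), (12) and (15), their divergence from pure noise satisfies
$$1+\chi^2\le\exp(Cn^{2.6}/d)\to1.$$
We replace them by pure noise.

*(ii) Columns in $S$.* Let $\mu_J$ and $\mu_P$ be the means on the shared and private sets. The average mean over $S$ is
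$$\bar\mu=\frac{\ell\mu_J+k\mu_P}{k+\ell}=\frac{\zeta\theta_1\sqrt k}{k+\ell}\,(\mathbf f-s'\theta_0\mathbf y).$$
Column $l$ has mean $\bar\mu+\{\mathbb 1(l\in J_g)-\ell/(k+\ell)\}(\mu_J-\mu_P)$. Put $x=\|\mu_J-\mu_P\|_2^2$, which is at most $CM^{-4}$ by (15). Compare the mixture over splits with the law in which every column has mean $\bar\mu$. By (12) and (11),
$$1+\chi^2=\mathbb E\exp\Big\{x\Big(|J_g\cap J_g'|-\frac{\ell^2}{k+\ell}\Big)\Big\}\le\exp\Big\{\frac{\ell^2(e^x-1-x)}{k+\ell}\Big\}\le\exp(CM^{-2})\to1.$$
After this replacement, the normalized sum of the coordinates in $S$ is $\zeta\theta'\phi+N(0,1)$, with $\theta'=\theta_1\sqrt{k/(k+\ell)}$. The orthogonal components are pure noise.

*(iii) Columns of the earlier queries.* Shared coordinates are known multiples of $y$ plus noise, so they can be simulated from $y$. For each distinct private set, take the normalized sum of its coordinates, multiply by the known sign, and subtract $by$. The result is $\theta_1\phi+N(0,1)$. The orthogonal components are again pure noise.

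Now remove the conditioning on $T$ and $(y,v)$. Up to total variation $o(1)$, the data are obtained from the observations of Lemma 7.2, with $m'\le m$, by a randomized map that depends on neither $T$ nor $\zeta$. The lemma completes the proof. □

### 7.4 Proof of Theorem 5.1

Choose $\delta>0$ with $\delta<\rho/2$, $4\delta<\gamma-1/2-\rho/4$ and $7\delta<\gamma-\rho$. Suppose that the conclusion fails. Then some polynomial-time procedure has error probability at most a constant $p<1/2$, throughout $\Omega(s,r)$ and for all large $n$.

Put $k=\lfloor n^{\rho/2-\delta}\rfloor$ and $s'=\lfloor s/2\rfloor$. We test an $r\times(d-r)$ binary matrix for a planted block $S\times T$ of size $k\times s'$. These sizes are covered by Conjecture 5.1. Under the null hypothesis, set $S=T=\emptyset$.

*Gaussianization.* Let $\tau=1/\log n$, and let $\varphi_\tau$ be the density of $N(\tau,1)$. Let $q_1$ be $\varphi_\tau$ conditioned on the set $\{\varphi_\tau\le\frac32\varphi_0\}$. The discarded probability is at most $\exp(-c\log^2n)$. So $q_0=2\varphi_0-q_1$ is a density for large $n$.

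Replace each bit $i$ by a draw from $q_i$, using rejection sampling from $\varphi_0$ with at most $\log^2n$ trials. Since $(q_0+q_1)/2=\varphi_0$, the resulting matrix is within total variation $o(1)$ of
$$X=\tau\mathbf 1_S\mathbf 1_T^\top+Z,$$
where $Z$ is standard Gaussian.

*Regression data.* Let $N=n\lceil\log n\rceil$ and $\omega=n^{1/2+\rho/4-\gamma+4\delta}\le1$. Draw a Haar orthogonal $r\times r$ matrix $O$. Draw also a standard Gaussian $N\times(r+1)$ matrix $Y$, with rows $(y_j,u_j)$. Set
$$U=\frac1{\sqrt2}\begin{pmatrix}\mathbf 1^\top/\sqrt r\\ \omega O\end{pmatrix},\qquad \Gamma=\frac{YU}{3\sqrt N}.$$
Since $\|U\|_{\rm op}\le1$ and $r<N$, we have $\|\Gamma\|_{\rm op}\le1$ with probability at least $1-e^{-N/2}$. On this event form
$$V=\Gamma X+(I-\Gamma\Gamma^\top)^{1/2}Z',$$
with a fresh standard Gaussian matrix $Z'$. Given $(Y,O,S,T)$, the matrix $V-\tau\Gamma\mathbf 1_S\mathbf 1_T^\top$ is standard Gaussian.

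Hence, given $(O,S,T)$ and up to total variation $o(1)$, the rows $(y_j,u_j,v_j)$ are i.i.d. with
$$(y,u)\sim N(0,I),\qquad v\mid y,u\sim N\big((\theta_0y+\theta^\top u)\mathbf 1_T,\ I\big),\qquad (\theta_0,\theta)=\frac{\tau U\mathbf 1_S}{3\sqrt N}.$$
The regression of $y$ on $x=(u,v)$ has
$$\sigma^2=(1+s'\theta_0^2)^{-1},\qquad \beta=\sigma^2(-s'\theta_0\theta,\ \theta_0\mathbf 1_T).$$

Under the null hypothesis, $\beta=0$, $\Sigma=I$ and $\sigma=1$. Under the alternative,
$$\theta_0=n^{-1/2-\delta+o(1)},\qquad \|\theta\|_2=n^{\rho/2-\gamma+7\delta/2+o(1)}.$$
Thus $s'(\theta_0^2+\|\theta\|_2^2)\to0$, so $\sigma\to1$ and $\|{\rm Cov}(x)-I\|_{\rm op}\to0$. Also $\|\beta\|_0\le r+s'\le s$. With $\nu$ uniform on $e_1,\dots,e_r$, both models lie in $\Omega(s,r)$.

Under the alternative, the direction of $\theta$ is uniform. So all but an $o_P(1)$ fraction of its entries exceed $n^{-\delta}\|\theta\|_2/\sqrt r$ in absolute value. At these coordinates,
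$$|\beta_i|\ge n^{-1/2+3\delta/2+o(1)}>2n^{-1/2+\delta}.$$

*The test.* Split the rows into $\lceil\log n\rceil$ samples of size $n$. Run the procedure on each sample with fresh queries from $\nu$, and record whether $|\hat\mu|>n^{-1/2+\delta}$. Given $(O,S,T)$, these events are independent.

Under the null hypothesis each has probability at most $p$. Under the alternative, outside a set of $O$ of vanishing probability, each has probability at least $1-p-o(1)$. A majority vote therefore has error probabilities tending to zero. This contradicts Conjecture 5.1. □
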